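# What Can Incentive-Compatible Estimators Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistician uses a sample of other people to act on behalf of an agent, who reports his own covariates and has a quadratic loss. Eliaz and Spiegler (2022) showed that penalized regression can make lying profitable. We ask what an arbitrary estimator can learn without making it profitable. We assume normal noise, a commonly known sample design, and a compact convex class of continuous regression functions on a compact connected covariate space. Link two covariate vectors if the class leaves open which of them has the higher ideal action. We prove that incentive-compatible estimators can learn the class if and only if it is finite-dimensional on every component of this graph. For monotone classes on an interval that satisfy a richness condition, we find the optimal risk up to universal constants. It is never of smaller order than $n^{-2/3}$, however smooth the functions are. For Hölder classes with at least two covariates, we also find the order of the optimal risk when small gains from lying are tolerated.

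## 1 Introduction

A system that personalizes a drug dosage or a playlist needs two kinds of data. It learns from past users how the best action depends on personal characteristics, and it obtains the current user's characteristics from the user himself. Eliaz and Spiegler (2019, 2022) observed that the user may want to lie even when the system's only goal is to serve him. The estimator makes systematic errors, and a false report can offset them.

Their analysis concerns one family of procedures, penalized linear regression, with binary covariates and a uniform sample. They suggest that the problem extends to other learning methods, and they leave open continuous covariates, general samples, and models with more covariates than observations. Behind these issues is a design question. If a method invites lying, can it be replaced by one that does not, or is the fault in the learning problem itself?

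We answer this question for convex model classes. An agent has a type $x$ and an ideal action $f(x)$. A statistician knows that $f$ belongs to a compact convex class $\mathcal F$ of continuous functions on a compact connected type space. He observes $n$ values of $f$ with normal noise, at commonly known locations. He may use any estimator, including a randomized one, provided that truthful reporting is optimal for every prior the agent may hold over $\mathcal F$.

Our first result characterizes the classes that he can learn. Call two types *contested* if the members of $\mathcal F$ disagree about which has the higher ideal action, and call the components of the resulting graph *blocks*. **The class can be learned if and only if it is finite-dimensional on every block.** On a block of dimension greater than $n+2$, all reports must yield the same expected action and the same variance. This rules out personalization in Hölder balls, in infinite-dimensional kernel classes, and in linear models with sufficiently more free coefficients than observations. In contrast, monotone classes with one covariate can be learned, even when they are nonparametric.

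Our second result finds how fast these monotone classes can be learned. Let $N(\delta)$ be the number of intervals needed so that no member of $\mathcal F$ rises by more than $\delta$ on any of them. Under a richness condition, and when the statistician chooses the design, the best worst-case mean squared error in large samples is
$$\inf_{\delta>0}\{\delta^2+\sigma^2N(\delta)/n\}$$
up to universal constants, where $\sigma^2$ is the noise variance. For monotone Lipschitz functions, a new estimator attains the classical rate $n^{-2/3}$ with exact incentive compatibility. Further smoothness does not improve the rate, although without incentive constraints it brings the exponent arbitrarily close to $-1$. Moreover, the $n^{-2/3}$ lower bound holds at every nonconstant $f$ in the class.

Our third result concerns Hölder classes with at least two covariates. It shows that the impossibility there survives secret sample designs, and it finds the order of the best risk when small gains from lying are tolerated. In particular, every rate-optimal estimator offers some agent a gain from lying of the same order as its entire worst-case risk.

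## 2 Related literature

The closest papers are Eliaz and Spiegler (2019, 2022), from which we take the interaction and the definition of incentive compatibility. The first shows that, with one binary covariate, variable selection can fail incentive compatibility under asymmetric noise. The second shows that with several covariates it fails under normal noise as well, whereas OLS on a uniform sample is incentive-compatible. Caner and Eliaz (2021) give conditions under which the Lasso is incentive-compatible asymptotically. These papers evaluate given estimators of a linear model. We optimize over all estimators and allow nonparametric classes.

A larger literature studies learning under an explicit conflict of interest. Agents distort training labels in Dekel et al. (2010), Chen et al. (2018) and Huang et al. (2026), and they seek a favorable classification in Hardt et al. (2016). Closer in form are the envy-freeness constraints of Balcan et al. (2019) and Ustun et al. (2019). Those constraints concern the fitted rule, while ours must hold in expectation over the sample, under every possible true model.

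Jehiel et al. (2006) and Feng et al. (2023) show that deterministic ex-post implementation often forces constant decisions when values are interdependent. Our pooling result has a similar flavor. However, it covers randomized rules, and its source is what a finite sample fails to identify. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the variance of estimators with small bias. The proof of Theorem 3 uses their change-of-measure approach, although incentive compatibility does not itself bound the bias.

Our constructions use several known ideas. Under quadratic loss, the variance of an action can play the role of a payment (Goltsman et al. (2009), Kováč and Mylovanov (2009)). One-dimensional truthful mechanisms obey a payment formula and can be built from posted prices (Myerson (1981)). A payment can be replaced by an unbiased estimate of it (Babaioff et al. (2015)). Scoring rules can elicit the interval that contains a mean (Lambert and Shoham (2009)). We also use the inverse of the isotonic regression estimator (Groeneboom and Jongbloed (2014)) and the regularization of Lasry and Lions (1986). We prove the versions that we need.

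## 3 A Model

An *agent* privately knows his type $x\in X$, where $X$ is a compact connected metric space such as $[0,1]^K$. A *statistician* takes an action $a\in\mathbb R$, and the agent's loss is $(a-f(x))^2$. The function $f$ belongs to a class $\mathcal F$ of continuous functions. We assume throughout that $\mathcal F$ is convex, is compact in the supremum norm, and contains a nonconstant function.

The statistician chooses a *design* $x^1,\dots,x^n\in X$, with repetitions allowed. The design is common knowledge, except in Section 4.5. He privately observes
$$y^i=f(x^i)+\varepsilon^i,\qquad i=1,\dots,n,$$
where the $\varepsilon^i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is known.

An *estimator* assigns to every report $r\in X$ an action $a_r$. This is a measurable function of the sample and of an independent randomization, with a finite second moment under every $f\in\mathcal F$. Write
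$$m_f(r)=\mathbb E_f\,a_r,\qquad s_f(r)=\mathbb E_f\,a_r^2,\qquad R_f(x)=\mathbb E_f(a_x-f(x))^2 .$$
The estimator's *worst-case risk* is the supremum of $R_f(x)$ over $f\in\mathcal F$ and $x\in X$.

A running example is the *Hölder ball* $\mathcal H^\alpha$ on $[0,1]^K$, where $\alpha>0$. Let $\ell=\lceil\alpha\rceil-1$. The ball consists of the functions whose derivatives of orders $0,\dots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are Hölder continuous with exponent $\alpha-\ell$ and constant one. Without incentive constraints, its optimal risk is of order $n^{-2\alpha/(2\alpha+K)}$ (Stone (1980)).

### 3.1 Incentive Compatibility

**Definition 1** *An estimator is **incentive-compatible** if*
$$R_f(x)\le \mathbb E_f(a_r-f(x))^2\qquad\text{for all } f\in\mathcal F \text{ and } x,r\in X.\tag{1}$$

Equivalently, truth-telling is optimal under every prior over $\mathcal F$.

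**Definition 2** *Let $\mathcal R_n$ be the infimum of the worst-case risk over all designs of size $n$ and all incentive-compatible estimators. The class $\mathcal F$ is **truthfully learnable** if $\mathcal R_n\to0$.*

Without (1), every class that we consider could be learned. By equicontinuity, it would suffice to sample a fine grid many times and use the sample mean at the nearest grid point. Any failure of truthful learnability is therefore due to incentives.

## 4 Analysis

### 4.1 Preliminary Observations

**Lemma 1** *(i) If an estimator is incentive-compatible, then for all $f,x,r$,*
$$2f(x)\,[m_f(r)-m_f(x)]\le s_f(r)-s_f(x)\le 2f(r)\,[m_f(r)-m_f(x)].\tag{2}$$
*In particular, $f(x)<f(r)$ implies $m_f(x)\le m_f(r)$.*

*(ii) Let $f,g\in\mathcal F$ and $f_\lambda=(1-\lambda)f+\lambda g$. For any estimator, $\lambda\mapsto m_{f_\lambda}(r)$ extends from $[0,1]$ to an entire function, and $\lambda\mapsto s_{f_\lambda}(r)$ is continuous on $[0,1]$.*

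We will describe our estimators by the losses they induce. Suppose that, given the sample, we specify for each $r$ a nonnegative quadratic polynomial $L_r(t)$ with leading coefficient one. Then $L_r(t)=(t-M_r)^2+V_r$ for some $M_r$ and some $V_r\ge0$. Let the action be $M_r\pm\sqrt{V_r}$, with a fair random sign. Conditional on the sample, an agent with ideal action $t$ who reports $r$ has expected loss $L_r(t)$. We call $(L_r)_{r\in X}$ a *loss schedule*.

**Lemma 2** *Assign to each type $r$ a pair of types $(r^-,r^+)$, called its bracket. Suppose that, for every $f\in\mathcal F$, we have $f(r^-)\le f(r)\le f(r^+)$, and no type with a different bracket has an ideal action in $(f(r^-),f(r^+))$. Let $b_r^-$ and $b_r^+$ be independent, unbiased, finite-variance estimates of $f(r^-)$ and $f(r^+)$. Suppose that $\kappa=\sup_r(b_r^+-b_r^-)^2/4$ is integrable. Then*
$$L_r(t)=(t-b_r^-)(t-b_r^+)+\kappa$$
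*is a loss schedule. The resulting estimator is incentive-compatible, and $R_f(x)\le\mathbb E_f\kappa$.*

**Proof.** The choice of $\kappa$ makes $L_r$ nonnegative. By independence, the expected loss of type $x$ from reporting $r$ is
$$(f(x)-f(r^-))(f(x)-f(r^+))+\mathbb E_f\kappa .$$
The product depends on $r$ only through its bracket. It is nonpositive for the bracket of $x$ and nonnegative for every other bracket. ■

### 4.2 Two Benchmarks

*Benchmark I: Finite dimension*

If $\mathcal F$ spans a finite-dimensional space, a suitable design gives an unbiased linear estimate of every $f(r)$. Split the sample in two and apply Lemma 2 with $r^-=r^+=r$. This is a variant of the OLS benchmark of Eliaz and Spiegler (2022), in which added noise equalizes the variance across reports.

*Benchmark II: A known ranking*

Suppose that $X=[0,1]$ and every $f\in\mathcal F$ is nondecreasing. Sample a grid, and bracket each report by the endpoints of its cell. Lemma 2 applies, and the risk tends to zero as the grid becomes finer and each grid point is sampled sufficiently often. The estimator is generally biased, and the class can be infinite-dimensional. Nevertheless, truth-telling is exactly optimal.

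### 4.3 Which Classes Can Be Learned?

Write $x\preceq r$ if $f(x)\le f(r)$ for every $f\in\mathcal F$. Two types are *contested* if neither $x\preceq r$ nor $r\preceq x$. A *block* is a connected component of the graph on $X$ whose edges are the contested pairs. The *dimension* of a block $B$ is the dimension of the linear span of $\{f|_B:f\in\mathcal F\}$.

**Theorem 1** *(i) Suppose that a block $B$ has dimension greater than $n+2$. Then, for every design of size $n$ and every incentive-compatible estimator, $m_f$ and $s_f$ are constant on $B$ for every $f\in\mathcal F$.*

*(ii) The class $\mathcal F$ is truthfully learnable if and only if every block has finite dimension.*

The idea behind part (i) is as follows. A large block contains two types who are ranked in opposite ways by two observationally equivalent models. By Lemma 1(i), these types receive the same expected action under those models. Lemma 1(ii) extends this equality to all models, including those under which the two types are far apart. The pooling then spreads through the block.

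For sufficiency in part (ii), we show that the blocks form a chain. We use the first benchmark within wide blocks and the second along the rest of the chain. Thus the two benchmarks together learn everything that can be truthfully learned.

**Corollary 1** *(i) Suppose that $\mathcal F=-\mathcal F$ and that $\mathcal F$ spans a space of dimension greater than $n+2$. Then, under every incentive-compatible estimator, the mean and variance of the action do not depend on the report.*

*(ii) The class of coordinatewise nondecreasing members of $\mathcal H^\alpha$ on $[0,1]^K$ is truthfully learnable if and only if $K=1$.*

Part (i) applies at every sample size to $\mathcal H^\alpha$, and to the unit ball of any infinite-dimensional reproducing kernel Hilbert space with a continuous kernel. It also applies to any model $\sum_k\beta_k\varphi_k(x)$ with more than $n+2$ linearly independent continuous features, when $\beta$ ranges over a norm ball. Examples are the $L_1$ ball associated with the Lasso and the output layer of a wide neural network.

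### 4.4 The Optimal Rate for Monotone Classes

In this subsection, $X=[0,1]$ and all members of $\mathcal F$ are nondecreasing. Every class without contested pairs takes this form after its types are relabeled by the index $\phi$ in the proof of Theorem 1.

Let $N(\delta)$ be the least $N$ for which there is a partition $0=z_0<\dots<z_N=1$ with $f(z_j)-f(z_{j-1})\le\delta$ for all $j$ and all $f\in\mathcal F$. Define
$$\rho_n=\inf_{\delta>0}\Big\{\delta^2+\frac{\sigma^2N(\delta)}{n}\Big\}.$$
By equicontinuity, $N(\delta)$ is finite, so $\rho_n\to0$.

Call $\mathcal F$ *rich* if, for any distinct types $z_1,\dots,z_p$, the set $\{(f(z_1),\dots,f(z_p)):f\in\mathcal F\}$ has nonempty interior in $\mathbb R^p$. This only says that the class imposes no exact affine relation on finitely many values. It is compatible with any degree of smoothness.

**Theorem 2** *Let $\mathcal F$ consist of nondecreasing functions on $[0,1]$.*

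*(i) There is a universal constant $C$ such that $\mathcal R_n\le C\rho_n$ for all sufficiently large $n$.*

*(ii) If $\mathcal F$ is rich, then $\mathcal R_n\ge\rho_n/144$ for all sufficiently large $n$.*

*(iii) Suppose that $\mathcal F$ is rich. Let $f\in\mathcal F$ have $V=f(1)-f(0)>0$, and let $n\ge\sigma^2/V^2$. Then every design and every incentive-compatible estimator satisfy*
$$\sup_xR_f(x)\ge\frac1{144}\Big(\frac{\sigma^2V}{n}\Big)^{2/3}.$$

**Corollary 2** *For the nondecreasing members of $\mathcal H^\alpha$ on $[0,1]$,*
$$\mathcal R_n\asymp\begin{cases}n^{-2\alpha/(2\alpha+1)}&\text{if }\alpha\le1,\\ n^{-2/3}&\text{if }\alpha\ge1.\end{cases}$$

Part (iii) applies even to an estimator that is tailored to the true $f$. A statistician who guesses $f$ correctly still incurs risk of order at least $n^{-2/3}$, because he must keep honest the agents who believe in other models.

The lower bounds follow from a local inequality.

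**Lemma 3** *Let $\mathcal F$ be rich and the estimator incentive-compatible. Suppose that $k$ observations are taken in the interval $(v,w)$. Then, for every $f\in\mathcal F$,*
$$\sup_{v<x<w}R_f(x)\ge\frac1{36}\min\Big\{(f(w)-f(v))^2,\ \frac{\sigma^2}{k}\Big\},$$
*where $\sigma^2/0=\infty$.*

Only the observations *inside* the interval appear in this bound. Incentive compatibility forces the expected action to be a step function that jumps only at sampled types. Each such type must be exactly indifferent between the two sides of the jump. The sample has to deliver this indifference without bias, and richness prevents distant observations from doing so. Smoothness ordinarily helps by making distant observations useful, which is why it does not help here.

The upper bound follows from a construction.

**Lemma 4** *Let $0=z_0<\dots<z_N=1$ satisfy $f(z_j)-f(z_{j-1})\le\delta$ for all $j$ and $f\in\mathcal F$. With $k\ge4$ observations at each $z_j$, there is an incentive-compatible estimator such that*
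$$R_f(x)\le C\Big(\delta^2+\frac{\sigma^2}{k}+\frac{(f(1)-f(0))^2}{k^2}\Big)\qquad\text{for all }f\in\mathcal F,\ x\in[0,1],$$
*where $C$ is universal.*

The estimator of Lemma 2 does not achieve this bound. It charges every type for the largest sampling error anywhere on the grid, which costs a factor of $\log N$. We instead build the loss schedule from posted-price offers whose prices are sample means. Sampling errors distort this schedule. We correct the distortion by a second, smaller family of offers that is priced with fresh data, then correct the errors of the second family, and so on. Each round is truthful by itself, and the costs of the rounds decline geometrically.

*Comment: Other noise distributions*

The estimators constructed for Theorems 1 and 2 remain incentive-compatible for any independent noise with mean zero and finite variances, even when its distribution is unknown and varies across types. In particular, they are immune to the asymmetric-noise problem of Eliaz and Spiegler (2019).

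### 4.5 Approximate Incentive Compatibility and Secret Samples

We now relax two assumptions. First, call an estimator *$\gamma$-incentive-compatible* if (1) holds after $\gamma$ is added to its right-hand side. Second, allow a *secret* design. Such a design is drawn from a distribution that does not depend on $f$, and is observed only by the statistician. All expectations then include this draw.

**Theorem 3** *Let $\mathcal F=\mathcal H^\alpha$ on $[0,1]^K$, where $K\ge2$. There is $c>0$ such that, for all $n$ and all $0\le\gamma\le c\,n^{-2\alpha/(2\alpha+K)}$, the least worst-case risk of a $\gamma$-incentive-compatible estimator is of order*
$$\min\Big\{1,\ \frac{1}{n\,\gamma^{K/(2\alpha)}}\Big\},$$
*which is read as $1$ when $\gamma=0$. All constants depend only on $\alpha$, $K$ and $\sigma$. The lower bound holds for secret designs, and the upper bound is attained with a commonly known design.*

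Thus any estimator that attains the classical rate $n^{-2\alpha/(2\alpha+K)}$ offers a gain from lying of that same order, for some model and some type. This holds whether it uses kernels, trees, neural networks or anything else. Making the gain of smaller order than the classical rate requires a risk of larger order.

## 5 Conclusion

For the classes that we have studied, the possibility of truthful learning is a property of the class. Wherever the ranking of types is in doubt, the statistician needs a finite-dimensional model. Where the ranking is known, he can learn nonparametrically. However, in a rich class he cannot benefit from smoothness beyond the Lipschitz level.

Several questions remain open. Our negative results apply to every convex subclass of a nonconvex class, but we have no characterization for nonconvex classes. We have treated secret designs only for Hölder balls with at least two covariates. Finally, we have required truthfulness under every prior over $\mathcal F$. Restricted families of priors, like those in Eliaz and Spiegler (2022), may allow more to be learned.

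## Appendix: Proofs

### Proof of Lemma 1

(i) The expected loss of type $x$ from reporting $r$ is $s_f(r)-2f(x)m_f(r)+f(x)^2$. The two inequalities in (2) are therefore the incentive constraints of $x$ and of $r$.

(ii) Let $U=\sigma^{-2}\sum_i(g(x^i)-f(x^i))(y^i-f(x^i))$, which is a centered normal variable under $f$. The likelihood ratio of $f_\lambda$ to $f$ is $\exp(\lambda U-\lambda^2\operatorname{Var}(U)/2)$. By Cauchy–Schwarz, $\mathbb E_f[|a_r|e^{T|U|}]<\infty$ for every $T$. Hence $\mathbb E_f[a_re^{\lambda U}]$ is entire in $\lambda$.

For $\lambda\in[0,1]$ we have $a_r^2e^{\lambda U}\le a_r^2(1+e^U)$. The right-hand side is integrable because $s_f(r)$ and $s_g(r)$ are finite. Dominated convergence gives the continuity of $s_{f_\lambda}(r)$. ■

### Proof of Theorem 1

**Part (i).** Write $f\approx g$ if $f$ and $g$ agree on the design. In that case $m_f=m_g$. Call $x,r$ *identified* if $f(x)-f(r)=g(x)-g(r)$ whenever $f\approx g$. Call them *pooled* if $m_f(x)=m_f(r)$ for all $f\in\mathcal F$. Both are equivalence relations.

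**Claim 1** *Suppose that $x,x'$ are pooled (possibly $x=x'$), that $z,x$ are contested, and that $z,x'$ are not identified. Then $z,x$ are pooled.*

*Proof.* Suppose that $m_h(z)\ne m_h(x)$ for some $h\in\mathcal F$. We first show that
$$(f(z)-f(x))\,(g(z)-g(x'))\ge0\qquad\text{whenever }f\approx g.\tag{3}$$
If the product is negative, it remains negative for $f_\lambda=(1-\lambda)f+\lambda h$ and $g_\lambda=(1-\lambda)g+\lambda h$ when $\lambda>0$ is small. Since $f_\lambda\approx g_\lambda$ and $x,x'$ are pooled,
$$m_{f_\lambda}(z)-m_{f_\lambda}(x)=m_{g_\lambda}(z)-m_{g_\lambda}(x').$$
By Lemma 1(i), one side is nonnegative and the other is nonpositive. So the left-hand side vanishes for all small $\lambda$. By Lemma 1(ii), it vanishes at $\lambda=1$, contrary to the choice of $h$. This proves (3).

Now choose $g_1\approx g_2$ with $g_1(z)-g_1(x')\ne g_2(z)-g_2(x')$. Choose $f^-,f^+$ with $f^-(z)<f^-(x)$ and $f^+(z)>f^+(x)$. For $j=1,2$ and $\tau\in[0,1]$, let
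$$f_{j,\tau}=\mu g_j+(1-\mu)\big[(1-\tau)f^-+\tau f^+\big].$$
Fix $\mu>0$ so small that the affine function $\tau\mapsto f_{1,\tau}(z)-f_{1,\tau}(x)$ changes from negative to positive at some $\tau^*\in(0,1)$.

Apply (3) with $f=f_{1,\tau}$ and $g=f_{j,\tau}$. It shows that $f_{j,\tau}(z)-f_{j,\tau}(x')$ is nonpositive for $\tau<\tau^*$ and nonnegative for $\tau>\tau^*$. It therefore vanishes at $\tau^*$ for both $j$. Subtracting the two equations contradicts the choice of $g_1,g_2$. □

By convexity, $D=\{c(f-g):c\ge0,\ f,g\in\mathcal F\}$ is a linear space. Its elements that vanish on the design form a subspace of codimension at most $n$. If all pairs in $B$ were identified, these elements would be constant on $B$. The restriction of $D$ to $B$ would then have dimension at most $n+1$, so $B$ would have dimension at most $n+2$.

Hence $B$ contains an unidentified pair. Following a path of contested pairs between its two members, we find $v,w\in B$ that are contested and not identified. Claim 1, with $x=x'=v$ and $z=w$, shows that they are pooled. Let $P$ be the set of types pooled with them.

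Suppose that $z$ is contested with some $x\in P$. The type $z$ cannot be identified with both $v$ and $w$. So Claim 1 applies with $x'\in\{v,w\}$, and $z\in P$. It follows that $B\subseteq P$. Thus $m_f$ is constant on $B$, and by (2) so is $s_f$.

**Part (ii), necessity.** An infinite-dimensional block contains types $x,r$ with $f(x)\ne f(r)$ for some $f$. By part (i), they are pooled at every sample size. Hence $\mathcal R_n\ge(f(x)-f(r))^2/4$ for all $n$.

**Part (ii), sufficiency.** Let $(f_j)_{j\ge1}$ be dense in $\mathcal F$, and define the continuous index $\phi=\sum_j2^{-j}f_j$. If $x\preceq r$, then
$$0\le f_j(r)-f_j(x)\le2^j(\phi(r)-\phi(x)).$$
This has two consequences.

(a) If $x,r$ are not contested, then $x\preceq r$ if and only if $\phi(x)\le\phi(r)$.

(b) For every $\delta>0$ there is $\eta>0$ such that $x\preceq r$ and $\phi(r)-\phi(x)\le\eta$ imply $f(r)-f(x)\le\delta$ for all $f\in\mathcal F$. To see this, use a finite $\delta/3$-net of $\mathcal F$ drawn from the $f_j$.

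Call a type *ranked* if it is contested with no type. The relation $\preceq$ is closed, so the set $Z$ of ranked types is compact. Let $T=\phi(Z)$.

**Claim 2** *If an interval $J$ is disjoint from $T$, then $\phi^{-1}(J)$ lies within one block.*

*Proof.* Suppose that $x,x'\in\phi^{-1}(J)$ and that $x'$ is outside the block $B$ of $x$. Since $x$ is not ranked, every member of $B$ is contested with another member.

A type $w\notin B$ is comparable with every member of $B$. If $b,b'\in B$ are contested, then $b\preceq w\preceq b'$ is impossible. Following paths in $B$, we see that $w$ is either above all of $B$ or below all of $B$. By symmetry, assume that $x'$ is above.

Let $U$ be the set of types above all of $B$. It is closed, contains $x'$, and is disjoint from $B$. Every type outside $U$ is either in $B$ or below $B$, and so is below every type in $U$. Since $X$ is connected, some $z\in U$ is a limit of types outside $U$. This $z$ is above every type outside $U$ and, by continuity, below every type in $U$. So $z$ is ranked and $x\preceq z\preceq x'$. Then $\phi(z)\in J\cap T$, a contradiction. □

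Fix $\delta>0$, and take $\eta$ from (b). Cover $\phi(X)$ by finitely many closed intervals of length at most $\eta$. From each interval that meets $T$, select its smallest and its largest point of $T$. List the selected points, if any, as $t_0<\dots<t_p$, and choose $z_j\in Z$ with $\phi(z_j)=t_j$. For each $j\ge1$, either $t_j-t_{j-1}\le\eta$ or the interval $(t_{j-1},t_j)$ misses $T$. In the first case, call $\{x:t_{j-1}<\phi(x)<t_j\}$ a *narrow cell*.

Let $E$ be the complement of the narrow cells. It is a finite union of sets of two kinds. The first are the level sets $\{\phi=t_j\}$, on which every $f$ is constant by (a). The second are sets that lie within a block, by Claim 2. Hence the restrictions of $\mathcal F$ to $E$ span a finite-dimensional space of bounded functions. So there are points $e_1,\dots,e_d\in E$ and bounded functions $\psi_1,\dots,\psi_d$ such that
$$f(x)=\sum_l\psi_l(x)f(e_l)\qquad\text{for all }x\in E,\ f\in\mathcal F .$$

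Take two batches of $k$ observations at each $e_l$. Replacing $f(e_l)$ by the batch means gives two independent unbiased estimates $\hat f^-,\hat f^+$ of $f$ on $E$. They satisfy $\mathbb E_f\sup_E|\hat f^\pm-f|^2=O(1/k)$, uniformly in $f$.

Give each type in a narrow cell the corresponding bracket $(z_{j-1},z_j)$. Give each $r\in E$ the bracket $(r,r)$. By (a), a type in a narrow cell lies between $z_{j-1}$ and $z_j$, and a type outside it lies below $z_{j-1}$ or above $z_j$. Thus Lemma 2 applies with $b_r^\pm=\hat f^\pm(r^\pm)$. By (b),
$$\kappa\le\tfrac14\Big(\delta+\sup_E|\hat f^--f|+\sup_E|\hat f^+-f|\Big)^2 .$$
Letting $k\to\infty$ gives $\limsup_n\mathcal R_n\le\delta^2/4$. Since $\delta$ was arbitrary, $\mathcal R_n\to0$. ■

### Proof of Corollary 1

(i) Take a nonconstant $f\in\mathcal F$. Since $-f\in\mathcal F$, any two types with different values of $f$ are contested. Any two types with the same value are both contested with a third. So $X$ is a single block, and Theorem 1(i) applies.

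(ii) If $K=1$, every block is a singleton. If $K\ge2$, the first two coordinate functions show that every point of $(0,1)^K$ is contested with $(1,0,\dots,0)$. The block that contains these points is infinite-dimensional, since the class includes a positive multiple of every monomial. ■

### Proof of Lemma 3

Let $z_1<\dots<z_p$ be the distinct design points in $(v,w)$. Set $z_0=v$, $z_{p+1}=w$, and $I_j=(z_j,z_{j+1})$ for $0\le j\le p$.

Let $\Theta$ be the set of vectors of values that members of $\mathcal F$ take at all the distinct design points. It is convex, and by richness it has nonempty interior. Call $f$ *interior* if its vector is in the interior of $\Theta$. If $g$ is interior, so is $(1-\lambda)f+\lambda g$ for all $f\in\mathcal F$ and $\lambda\in(0,1]$.

*Step 1: $m_f$ and $s_f$ are constant on each $I_j$.*

Let $f$ be interior and let $x\in I_j$. By richness, there are $g_1\approx g_2$ with $g_1(x)\ne g_2(x)$. Since $f$ is interior, $f\approx\mu g_1+(1-\mu)h$ for some $h\in\mathcal F$ and $\mu\in(0,1)$. One of the two functions $\mu g_1+(1-\mu)h$ and $\mu g_2+(1-\mu)h$ differs from $f$ at $x$. Call it $g$. Then $m_g=m_f$ and $s_g=s_f$.

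Suppose that $x',x''$ are close to $x$ and $m_f(x')\ne m_f(x'')$. By (2), the ratio
$$\frac{s_f(x'')-s_f(x')}{2[m_f(x'')-m_f(x')]}$$
lies between $f(x')$ and $f(x'')$, and also between $g(x')$ and $g(x'')$. This is impossible in a small enough neighborhood of $x$, because $f(x)\ne g(x)$. So $m_f$ is locally constant on $I_j$, and hence constant there. By (2), so is $s_f$. Lemma 1(ii) extends the conclusion to every $f\in\mathcal F$.

*Step 2: Indifference at the design points.*

Fix one report in each $I_j$, and denote its action by $a_j$. Write $\theta_j=f(z_j)$ and $\Delta=\theta_{p+1}-\theta_0$. Letting $x\uparrow z_j$ and $r\downarrow z_j$ in (2) gives, for every $f\in\mathcal F$,
$$\mathbb E_f\big[(a_j-\theta_j)^2-(a_{j-1}-\theta_j)^2\big]=0,\qquad j=1,\dots,p.\tag{4}$$
Define
$$R=\max_{0\le j\le p}\max\big\{\mathbb E_f(a_j-\theta_j)^2,\ \mathbb E_f(a_j-\theta_{j+1})^2\big\}.$$
By Step 1 and the continuity of $f$, we have $R\le\sup_{v<x<w}R_f(x)$. So it suffices to bound $R$ from below. By Lemma 1(ii), $R$ and $\Delta$ are continuous along segments in $\mathcal F$, and we may therefore assume that $f$ is interior. If $p=0$, the triangle inequality gives $\Delta\le2\sqrt R$, and we are done. Assume that $p\ge1$.

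*Step 3: Shifting the model.*

Let
$$\omega=\frac{\sigma}{\sqrt k},\qquad \xi=\frac1{\sigma\sqrt k}\sum_{i:\,x^i\in(v,w)}(y^i-f(x^i)),\qquad W=\sum_{j=1}^p\big[(a_j-\theta_j)^2-(a_{j-1}-\theta_j)^2\big].$$
Under $f$, the variable $\xi$ is standard normal. For every real $u$ near zero, some member of $\mathcal F$ takes the values $\theta_j+u\omega$ at $z_1,\dots,z_p$ and agrees with $f$ at the other design points. Its likelihood ratio to $f$ is $e^{u\xi-u^2/2}$. Applying (4) to this model and summing over $j$, we obtain
$$\mathbb E_f\big[We^{u\xi}\big]=2u\omega\,\mathbb E_f\big[(a_p-a_0)e^{u\xi}\big].\tag{5}$$
The actions have finite second moments under all these models. Hence both sides of (5) are analytic in a vertical strip around the imaginary axis. So (5) also holds at $u=\mathrm i$, where $|e^{u\xi}|=1$.

Rearranging the sum that defines $W$ gives
$$W=(a_p-\theta_{p+1})^2-(a_0-\theta_0)^2+\sum_{j=0}^p(\theta_{j+1}-\theta_j)(2a_j-\theta_j-\theta_{j+1}).$$
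Since $f$ is nondecreasing, $\mathbb E_f|W|\le2R+2\Delta\sqrt R$. Moreover, $\mathbb E_f|a_p-a_0-\Delta|\le2\sqrt R$ and $\mathbb E_fe^{\mathrm i\xi}=e^{-1/2}$. Taking absolute values in (5) at $u=\mathrm i$ yields
$$R+\Delta\sqrt R\ \ge\ \omega\big(e^{-1/2}\Delta-2\sqrt R\big).$$
Suppose that $\sqrt R<\min\{\Delta,\omega\}/6$. Then the left-hand side is less than $\frac7{36}\Delta\omega$. The right-hand side exceeds $(e^{-1/2}-\frac13)\Delta\omega>\frac14\Delta\omega$. This is a contradiction. ■

### Proof of Lemma 4

In this proof, $C$ denotes a universal constant whose value may change from line to line. Integrals are over $\mathbb R$ unless stated otherwise. We begin with the Lasry–Lions regularization.

**Claim 3** *Let $g:\mathbb R\to\mathbb R$ be bounded and Lipschitz, and let $\lambda>0$. Define*
$$g^\flat(s)=\inf_v\big[g(v)+\tfrac\lambda2(s-v)^2\big],\qquad \underline g(t)=\sup_s\big[g^\flat(s)-\lambda(t-s)^2\big].$$
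*Then $\inf g\le\underline g\le g$. The function $\underline g$ has a Lipschitz derivative, with $|\underline g''|\le2\lambda$ almost everywhere. Moreover,*
$$g(t)-\underline g(t)\le\int\big(|g'(v)|-\lambda|v-t|\big)^+dv.\tag{6}$$

*Proof.* Taking $s=t$ gives $\underline g\ge g^\flat\ge\inf g$. The bound $g^\flat(s)\le g(t)+\frac\lambda2(s-t)^2$ gives $\underline g\le g$.

The function $\underline g(t)+\lambda t^2$ is a supremum of affine functions, so it is convex. The function $g^\flat(s)-\frac\lambda2s^2$ is an infimum of affine functions, so it is concave. Therefore
$$\underline g(t)-\lambda t^2=\sup_s\Big[g^\flat(s)-\tfrac\lambda2s^2-\tfrac\lambda2(s-2t)^2\Big]$$
is concave, being the supremum over $s$ of a jointly concave function. These two facts give the assertion about derivatives.

Finally, $g(t)-\underline g(t)\le\sup_v[g(t)-g(v)-\frac\lambda2(t-v)^2]$. The expression in brackets is at most the integral of $|g'(s)|-\lambda|s-t|$ over the interval between $v$ and $t$. This proves (6). □

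*Step 1: The estimator.*

Let $k_q=\lfloor k/2^{q+2}\rfloor$, and let $Q$ be the largest $q$ with $k_q\ge1$. There are rounds $q=0,\dots,Q$. Round $q$ uses two fresh batches of $k_q$ observations at each $z_j$, which is feasible because $\sum_q2k_q\le k$. Choose weights $\lambda_q$ proportional to $4^{-q}$, with $\sum_{q=0}^Q\lambda_q=1$.

Fix a round, and denote its two batch means at $z_j$ by $Y_j$ and $Y_j'$. For each $u\in\mathbb R$, let $j(u)$ be the smallest minimizer of
$$j\mapsto\sum_{i=0}^{j}(Y_i-u),\qquad j\in\{-1,0,\dots,N\},$$
where the empty sum is zero. This estimates where $f$ crosses the level $u$. Define a set of reports $A_u$ and a price $p(u)$ by
$$(A_u,\ p(u))=\begin{cases}([0,1],\ u)&\text{if }j(u)=-1,\\ ((z_{j(u)},1],\ Y'_{j(u)})&\text{if }0\le j(u)<N,\\ (\varnothing,\ u)&\text{if }j(u)=N.\end{cases}$$
The first case applies whenever $u<\min_jY_j$, and the last whenever $u>\max_jY_j$.

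Round $q$ also has a density $w_q:\mathbb R\to[0,4\lambda_q]$, which depends only on the data of earlier rounds. We start with $w_0\equiv2\lambda_0$. Given $w_q$, and using the sets and prices of round $q$, define
$$P_{q,r}(t)=\int\Big[(t-p(u))^+-\mathbf 1\{r\in A_u\}(t-p(u))\Big]w_q(u)\,du,$$
$$g_q(t)=\int\Big[(t-u)^+-(t-p(u))^+\Big]w_q(u)\,du.$$
For each $t$, both integrands vanish outside a bounded set. We have $P_{q,r}\ge0$. The function $g_q$ is bounded and Lipschitz, and does not depend on the report.

For $q<Q$, let $\underline g_q$ be the regularization of $g_q$ from Claim 3 with $\lambda=\lambda_{q+1}$, and set
$$w_{q+1}=2\lambda_{q+1}+\underline g_q''\in[0,4\lambda_{q+1}].$$
Let $\underline g_Q$ be the constant $\inf g_Q$. Finally, define
$$L_r(t)=\sum_{q=0}^Q\Big[P_{q,r}(t)+g_q(t)-\underline g_q(t)\Big].\tag{7}$$

We check that (7) is a loss schedule. It is nonnegative because $P_{q,r}\ge0$ and $g_q\ge\underline g_q$. For $T>\max_j|Y_j|$ and $|t|<T$,
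$$P_{q,r}(t)+g_q(t)=\int_{-T}^{T}\Big[(t-u)^+-\mathbf 1\{r\in A_u\}(t-p(u))\Big]w_q(u)\,du .$$
So $P_{q,r}+g_q$ has a Lipschitz derivative, and its second derivative is $w_q$ almost everywhere. Hence $L_r'$ is Lipschitz, and almost everywhere
$$L_r''=\sum_{q=0}^Qw_q-\sum_{q=0}^{Q-1}\underline g_q''=2\sum_{q=0}^Q\lambda_q=2 .$$
Thus $L_r$ is a quadratic polynomial with leading coefficient one. Both $P_{q,r}(t)$ and $g_q(t)-\underline g_q(t)$ are at most $C(|t|+\max_j|Y_j|+\max_j|Y'_j|)^2$, so the actions have finite second moments.

*Step 2: Incentive compatibility.*

Only the terms $P_{q,r}$ in (7) depend on the report. For $t=f(x)$,
$$P_{q,r}(t)-P_{q,x}(t)=\int\big(\mathbf 1\{x\in A_u\}-\mathbf 1\{r\in A_u\}\big)\,(f(x)-p(u))\,w_q(u)\,du .$$
The integrand vanishes unless $0\le j(u)<N$. Condition on the earlier rounds and on the means $Y_j$ of round $q$. This fixes $w_q$, $j(u)$ and $A_u$, and the conditional expectation of $p(u)$ is $f(z_{j(u)})$. Now $f(x)\ge f(z_{j(u)})$ if $x\in A_u$, and $f(x)\le f(z_{j(u)})$ otherwise. So the conditional expectation of the integrand is nonnegative. This proves (1), and it does not use normality.

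*Step 3: Accuracy of one round.*

Fix $f$ and $q$. Write $\theta_j=f(z_j)$, $\sigma_q=\sigma/\sqrt{k_q}$ and $h_q=\delta+\sigma_q$. Let $\zeta(u)$ be the smallest $\zeta\ge0$ such that
$$|p(u)-u|\le\zeta,\qquad f\ge u-\zeta\ \text{ on }A_u,\qquad f\le u+\zeta\ \text{ off }A_u .$$
We claim that
$$\Pr(\zeta(u)\ge v)\le Ce^{-v/h_q}\qquad\text{for all }u\in\mathbb R,\ v\ge0.\tag{8}$$

Fix $\tau>0$. Suppose that $j(u)\ge0$ and $\theta_{j(u)}>u+\tau$. Let $i_0$ be the first index with $\theta_{i_0}>u+\tau$, which is not random. Since $j(u)$ is a minimizer, $\sum_{i=i_0}^{j(u)}(Y_i-u)\le0$. So the partial sums $S_l=\sum_{i=i_0}^{i_0+l-1}(Y_i-\theta_i)$ satisfy $S_l\le-l\tau$ for some $l\ge1$. At that $l$, the mean-one martingale $\exp(-\tau S_l/\sigma_q^2-l\tau^2/(2\sigma_q^2))$ is at least $\exp(\tau^2/(2\sigma_q^2))$. By the maximal inequality, this event has probability at most $\exp(-\tau^2/(2\sigma_q^2))$.

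The same bound holds for the event that $j(u)<N$ and $\theta_{j(u)+1}<u-\tau$. To see this, sum backward from the last index at which $\theta_i<u-\tau$. By independence of the batches, the event that $0\le j(u)<N$ and $|Y'_{j(u)}-\theta_{j(u)}|>\tau$ has at most twice this probability bound.

Outside these three events, $\zeta(u)\le\delta+2\tau$, because $\theta_{j+1}-\theta_j\le\delta$. Hence
$$\Pr(\zeta(u)>\delta+2\tau)\le4e^{-\tau^2/(2\sigma_q^2)}\le4e^{2-2\tau/\sigma_q},$$
which implies (8). Integrating (8) also gives
$$\mathbb E\big[\zeta(u)\mathbf 1\{\zeta(u)\ge v\}\big]\le C(v+h_q)e^{-v/h_q}.\tag{9}$$

*Step 4: The risk.*

Let $t=f(x)$ and $V=f(1)-f(0)$. We bound the terms of $R_f(x)=\mathbb E L_x(t)$.

The bracketed expression in $P_{q,x}(t)$ is nonzero in only two cases: $x\in A_u$ and $t<p(u)$, or $x\notin A_u$ and $t>p(u)$. In both cases it equals $|t-p(u)|$, and both $t$ and $p(u)$ are within $\zeta(u)$ of $u$. So it is at most $2\zeta(u)\mathbf 1\{\zeta(u)\ge|u-t|\}$. By (9),
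$$\mathbb E P_{q,x}(t)\le C\lambda_qh_q^2.\tag{10}$$

Next, $g_q'(v)=\int[\mathbf 1\{u<v\}-\mathbf 1\{p(u)<v\}]w_q(u)\,du$ for almost every $v$. Hence
$$|g_q'(v)|\le\Gamma(v):=4\lambda_q\int\mathbf 1\{\zeta(u)\ge|u-v|\}\,du .$$
Minkowski's inequality and (8) give $(\mathbb E\,\Gamma(v)^3)^{1/3}\le G$ for all $v$, where $G=C\lambda_qh_q$. Therefore $\mathbb E(\Gamma(v)-b)^+\le\min\{G,G^3/b^2\}$ for every $b>0$. For $q<Q$, inequality (6) now yields
$$\mathbb E\big[g_q(t)-\underline g_q(t)\big]\le\int\min\Big\{G,\frac{G^3}{\lambda_{q+1}^2(v-t)^2}\Big\}dv=\frac{4G^2}{\lambda_{q+1}}\le C\lambda_qh_q^2.\tag{11}$$

In the last round, $g_Q(t)-\inf g_Q\le4\lambda_Q\int|p(u)-u|\,du$. If $p(u)\ne u$, then $1\in A_u$ and $0\notin A_u$. In that case the distance from $u$ to $[f(0),f(1)]$ is at most $\zeta(u)$. By (9),
$$\mathbb E\big[g_Q(t)-\underline g_Q(t)\big]\le C\lambda_Q(Vh_Q+h_Q^2)\le C\lambda_Q(V^2+h_Q^2).\tag{12}$$

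Finally, $\lambda_q\le4^{-q}$ and $k_q\ge k/2^{q+3}$, so $\sum_q\lambda_qh_q^2\le C(\delta^2+\sigma^2/k)$. Also $2^{Q+3}>k$, so $\lambda_Q\le64/k^2$. Adding (10)–(12) over the rounds proves the lemma. ■

### Proof of Theorem 2

(i) Choose $\delta$ with $\delta^2+\sigma^2N(\delta)/n\le2\rho_n$, and let $k=\lfloor n/(N(\delta)+1)\rfloor$. For large $n$,
$$k\ge\frac{n}{4N(\delta)}\ge\frac{\sigma^2}{8\rho_n}\to\infty .$$
Since $\mathcal F$ is bounded, the last term in Lemma 4 is eventually at most $\sigma^2/k$ for all $f$. The lemma then gives $\mathcal R_n\le C\rho_n$.

(ii) Let $\delta^2=\rho_n/2$ and $N=N(\delta)$. The definition of $\rho_n$ implies $\sigma^2N/n\ge\rho_n/2$. For large $n$ we have $N\ge2$, because $\mathcal F$ contains a nonconstant function.

The function $d(v,w)=\max_{f\in\mathcal F}(f(w)-f(v))$ is continuous. Starting from $z_0=0$, let $z_j$ be the largest $z\le1$ with $d(z_{j-1},z)\le\delta$. By equicontinuity, this procedure reaches $1$ in finitely many steps. It produces at least $N$ intervals, and $d(z_{j-1},z_j)=\delta$ on all but possibly the last.

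One of the intervals with $d=\delta$ has at most $n/(N-1)\le2n/N$ observations in its interior. Apply Lemma 3 to it, with an $f$ that attains the maximum. The worst-case risk is at least
$$\frac1{36}\min\Big\{\delta^2,\frac{\sigma^2N}{2n}\Big\}\ge\frac{\rho_n}{144}.$$

(iii) Let $b=(nV^2/\sigma^2)^{1/3}\ge1$ and $J=\lceil b\rceil$, so that $b\le J\le2b$. Divide $[0,1]$ into $J$ intervals, on each of which $f$ rises by $V/J$. One of them has at most $n/J$ observations in its interior. By Lemma 3,
$$\sup_xR_f(x)\ge\frac1{36}\min\Big\{\frac{V^2}{4b^2},\frac{\sigma^2b}{n}\Big\}=\frac1{144}\Big(\frac{\sigma^2V}{n}\Big)^{2/3}.\qquad■$$

### Proof of Corollary 2

For every polynomial $\pi$, the class contains $x/2+\mu\pi(x)$ when $|\mu|$ is small. By interpolation and convexity, it is rich. Let $\bar\alpha=\min\{\alpha,1\}$. The largest rise of a member of the class over $[v,w]$ is $(w-v)^{\bar\alpha}$. It is attained by $((x-v)^+)^\alpha$ when $\alpha\le1$, and by $x$ when $\alpha\ge1$. Hence $N(\delta)=\lceil\delta^{-1/\bar\alpha}\rceil$ and $\rho_n\asymp n^{-2\bar\alpha/(2\bar\alpha+1)}$. Theorem 2 completes the proof. ■

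### Proof of Theorem 3

Here constants may depend on $\alpha$, $K$ and $\sigma$. The constant action zero is incentive-compatible and has risk at most one. The lower bound for $\gamma=0$ follows by letting $\gamma\downarrow0$. So we assume that $\gamma>0$.

**Upper bound.** Divide $[0,1]^K$ into $J^K$ equal cubes, where $J=\lceil C_1\gamma^{-1/(2\alpha)}\rceil$. Place a scaled copy of a fixed product grid of $(\ell+1)^K$ nodes in each cube. If there are more nodes than observations, the constant action already attains the stated order.

Otherwise, sample the nodes equally. In each cube, interpolate the sample means by a polynomial of degree at most $\ell$ in each coordinate. By Taylor's theorem, the absolute bias is at most $CJ^{-\alpha}$, which is at most $\sqrt\gamma$ when $C_1$ is large. The variance at each report is known and is at most $\bar v=CJ^K/n$. Add independent mean-zero noise to make it exactly $\bar v$ at every report.

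A truthful report then has expected loss at most $\bar v+\gamma$, and every report has expected loss at least $\bar v$. So the estimator is $\gamma$-incentive-compatible. When $c\le1$, we have $\gamma\le1/(n\gamma^{K/(2\alpha)})$, and hence the risk is at most $C/(n\gamma^{K/(2\alpha)})$. The better of this estimator and the constant action attains the stated order.

**Lower bound.** Consider a $\gamma$-incentive-compatible estimator with worst-case risk $R<\infty$. Adding the constraints of two types gives
$$(f(x)-f(r))\,(m_f(x)-m_f(r))\ge-\gamma.\tag{13}$$

Fix a smooth function $\psi:\mathbb R^K\to[0,1]$, supported in $(-\frac12,\frac12)^K$, with $\psi(0)=1$. Let $\eta=4\sqrt\gamma$ and $h=(\eta/c_0)^{1/\alpha}$. For $z\in[0,1]^K$, define
$$f_0(x)=\frac{x_1}2,\qquad f_\pm(x)=f_0(x)\pm\eta\,\psi\Big(\frac{x-z}{h}\Big).$$
Choose $c_0$ so small that $f_\pm\in\mathcal H^\alpha$ whenever $h\le1$. Then choose $c$ so small that $h\le1$ and $\eta\le1/4$. Write $m_0,m_\pm$ for the expected actions under $f_0,f_\pm$.

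Let $k(z)$ be the expected number of design points in the cube of side $h$ centered at $z$. The Kullback–Leibler divergence between the laws of the data under $f_0$ and $f_\pm$ is at most $\eta^2k(z)/(2\sigma^2)$. For any densities $p,q$ and any random variable $W$, Cauchy–Schwarz gives
$$|\mathbb E_pW-\mathbb E_qW|^2\le2\,(\mathbb E_pW^2+\mathbb E_qW^2)\int(\sqrt p-\sqrt q)^2 ,$$
and the last integral is at most the Kullback–Leibler divergence. Taking $W=a_r-f_0(r)$, we obtain, for every $r$,
$$|m_\pm(r)-m_0(r)|\le d(z):=C(\sqrt R+\eta)\,\eta\sqrt{k(z)}.\tag{14}$$

Write $e(s)=(s,0,\dots,0)$. Suppose that $z_2\ge1/2$ and $\eta\le z_1\le1-\eta$. Then $f_\pm=f_0$ at every $e(s)$, so
$$f_+(z)-f_+(e(z_1+\eta))=\frac\eta2=f_-(e(z_1-\eta))-f_-(z).$$
By (13),
$$m_+(e(z_1+\eta))\le m_+(z)+\frac{2\gamma}\eta,\qquad m_-(z)\le m_-(e(z_1-\eta))+\frac{2\gamma}\eta .$$
Combining these inequalities with (14), and using $4\gamma/\eta=\eta/4$, gives
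$$m_0(e(z_1+\eta))-m_0(e(z_1-\eta))\le\frac\eta4+4d(z).\tag{15}$$

Let $M=\lfloor1/(4\eta)\rfloor$, so that $1/8\le M\eta\le1/4$. Draw $s$ uniformly from $[0,\frac12]$. Independently, draw $z_2$ uniformly from $[\frac12,1]$ and any further coordinates uniformly from $[0,1]$. Set
$$z^l=(s+(2l-1)\eta,\ z_2,\dots,z_K),\qquad l=1,\dots,M.$$
Each $z^l$ has density at most $4$, so the average of $k(z^l)$ over this draw is at most $4nh^K$. Hence some realization satisfies $\sum_l\sqrt{k(z^l)}\le2M\sqrt{nh^K}$.

Sum (15) over the points of this realization. The left-hand side telescopes to $m_0(e(s+2M\eta))-m_0(e(s))$, which is at least $M\eta-2\sqrt R$. Dividing by $M\eta$ gives
$$1\le16\sqrt R+\frac14+C(\sqrt R+\eta)\sqrt{nh^K}.$$
The quantity $\eta^2nh^K$ is a constant multiple of $n\gamma^{(2\alpha+K)/(2\alpha)}$. So $C\eta\sqrt{nh^K}\le1/4$ when $c$ is small enough. It follows that $\sqrt R\,(16+C\sqrt{nh^K})\ge1/2$. Since $h^K$ is a constant multiple of $\gamma^{K/(2\alpha)}$, this is the stated bound. ■
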